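# A Matrix-Free Proof of the Regret and Query Bounds for MixUCB

Claude

*Autonomous unpublished manuscript*

**Keywords:** Human-in-the-loop contextual bandit, query complexity, elementary proofs

## Summary

MixUCB (Su et al., 2025) hands a decision to a human expert whenever its confidence interval is too wide. Its main guarantee depends on counting these hand-overs. We obtain the count by completing a square in one variable, and we derive the guarantee without importing any bandit lemma or matrix inequality.

## Contribution(s)

1. We give a short, self-contained proof of the main theorem of Su et al. (2025), the regret rate $\sqrt[3]{c(\alpha)d^2T^2}$. It covers adversarial contexts, arbitrary regression oracles, and both types of action feedback.

   **Context:** The shortest earlier route that we know is the elliptical potential count lemma. Our potential is equivalent to the usual one, but our argument needs no inverse matrix, determinant, trace, or eigenvalue.

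2. We make the logarithmic factors explicit and show that the bounds are false without any.

   **Context:** The original regret and query bounds are printed without these factors. The $O(\cdot)$ in the main theorem must be read as hiding logarithms, as its original proof does.

## Abstract

We give an elementary proof that MixUCB has expected regret $\tilde O(\sqrt[3]{c(\alpha)d^2T^2})$ in a $d$-dimensional linear contextual bandit with horizon $T$ and expert cost $c(\alpha)$. Each query exhibits two plausible parameters that disagree. Slicing a Gaussian integral parallel to their difference shows that the query shrinks the integral by a fixed factor, and a rescaling shows that the integral cannot become too small. A one-dimensional example shows that logarithmic factors are unavoidable.

## 1 Introduction

A learner that makes high-stakes decisions can limit the harm of exploration by consulting a person when it is unsure. Consultation is costly, and the person may also err, so a guarantee for such a learner must bound how often it asks. Su et al. (2025) study this question for their algorithm MixUCB. Their main result, Theorem 2, bounds its regret by balancing the cost of autonomous rounds against the number of queries, which is bounded in their Theorem 1. (Our references to statements and numbering are to the review version of that paper.)

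The difficulty lies in the query bound, for which the original proof cites an external counting lemma. We replace that lemma by one observation. For a positive definite quadratic form $q$ and a direction $u\neq0$, completing the square in $r$ gives

$$\sqrt{q(u)}\int_{\mathbb R}e^{-q(v+ru)}\,dr=\sqrt\pi\,\exp\Big(-\min_{r\in\mathbb R}q(v+ru)\Big).\tag{1}$$

The right side can only decrease when $q$ increases. We apply this with $u$ equal to the disagreement that triggered a query.

The whole proof of the main theorem consists of Section 7.1 and the few lines following Theorem 2. The remaining proofs give a horizon-free query bound and show which qualifications the original statements need.

## 2 Related Work

**Eluder dimension.** Su et al. (2025) invoke a lemma of Sekhari et al. (2023), of the kind introduced by Russo & Van Roy (2013, Proposition 3). That approach sorts the uncertain rounds into independent subsequences and separately bounds their length by the eluder dimension. For linear classes this dimension has order $d\log(L/\Delta)$ at small scales $\Delta$ (see Li et al., 2022), while the original proof uses $d$. Our example in Section 5 uses the familiar device of geometrically growing features to exhibit the difference.

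**Elliptical potential counts.** A shorter route counts the rounds in which the elliptical norm $\|z_t\|_{V_{t-1}^{-1}}$ of a feature is large (Lattimore & Szepesvári, 2020, Exercise 19.3; Gales et al., 2022; Kim et al., 2022). These arguments, and the width bound of Van Roy & Dong (2019), are the closest to ours. Our first step, which bounds a regularized quadratic form at the difference of two plausible parameters, is taken from Russo & Van Roy (2013) and Van Roy & Dong (2019). Table 1 compares the later steps.

| Step | Elliptical potential count | This paper |
|---|---|---|
| A query makes progress | Pass to the inverse-matrix norm, then apply the matrix determinant lemma | Integrate (1) |
| Total progress is bounded | Eigenvalues, trace, and AM–GM | Rescale the integral |
| Removing $T$ (optional) | Solve an implicit inequality | Jensen's inequality |

*Table 1: The two direct routes to a query bound.*

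**Gaussian integrals.** Such integrals are established potentials in online regression (Vovk, 2001). Ours is a constant times the inverse square root of the usual determinant. In that language, inequality (9) below is Lemma 12 of Abbasi-Yadkori et al. (2011), who used it for rarely switching policies. We claim neither the potential nor this inequality as new. The simplification is to obtain the inequality from (1) and apply it directly to the disagreement vector. The count lemma already has a short proof, so our gain over it is the removal of the dual-norm step and of the matrix theory.

## 3 Problem Formulation

### 3.1 Contextual Bandit

In round $t\in[T]$ the learner sees a context $x_t$, which may depend adversarially on the past. An action $a_t$ from a set $\mathcal A$ of size $K$ is then played. Its mean reward is $f^*(x_t,a_t)\in[0,1]$. With $a_t^*$ denoting an optimal action, the regret is

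$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(f^*(x_t,a_t^*)-f^*(x_t,a_t)\big).$$

### 3.2 Expert Feedback

We write $Z_t=1$ if the learner queries the expert and $Z_t=0$ otherwise, and set $Q=\sum_tZ_t$. A queried expert plays an action $\tilde a_t$ drawn with probabilities $P(a\mid x_t)\propto\exp(\alpha f^*(x_t,a))$, where $\alpha\ge0$. *Type-I* feedback reveals this action, and *Type-II* feedback also reveals its reward. The expert cost is

$$c(\alpha)=\sup_x\Big(\max_af^*(x,a)-\sum_aP(a\mid x)f^*(x,a)\Big).$$

Any upper bound on $c(\alpha)$ may be used in its place below. We do not use the closed form in Lemma 2 of Su et al. (2025), which is not always an upper bound. For two actions with means $1$ and $3/4$ and $\alpha=4$, the cost is $1/(4+4e)$, which exceeds that lemma's value $1/(1+e^4)$.

## 4 Analysis of the Human-in-the-loop Framework

> **Algorithm 1: MixUCB** (Su et al., 2025), with threshold $\Delta$. In each round $t$:
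>
> 1. Set $\mathcal E_t=\mathcal E_t^{sq}\cap\mathcal E_t^{lr}$.
> 2. Choose $a_t^{ucb}\in\arg\max_a\max_{\theta\in\mathcal E_t}\langle\theta,\phi(x_t,a)\rangle$, and put $z_t=\phi(x_t,a_t^{ucb})$.
> 3. Compute the width $w_t=\max_{\theta,\theta'\in\mathcal E_t}\langle\theta-\theta',z_t\rangle$.
> 4. If $w_t\ge\Delta$, query and play $\tilde a_t$. Otherwise play $a_t^{ucb}$ and observe its reward.
> 5. Update the confidence sets with the feedback received.

### 4.1 Confidence Sets

Both sets start as the unit ball of $\mathbb R^d$. Afterwards they consist of the $\theta$ in the unit ball that satisfy, respectively,

$$\lambda\|\theta-\theta_{t-1}^{sq}\|^2+\sum_{s<t:\ \text{reward observed}}\langle\theta-\theta_{t-1}^{sq},\phi(x_s,a_s)\rangle^2\le\beta_t^{sq},\tag{2}$$

$$\lambda\|\theta-\theta_{t-1}^{lr}\|^2+\sum_{s<t}Z_s\sum_{a\in\mathcal A}\langle\theta-\theta_{t-1}^{lr},\phi(x_s,a)\rangle^2\le\beta_t^{lr}.\tag{3}$$

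Here $\lambda\ge0$, and the centers come from square-loss and logistic regression oracles. Our upper bounds do not depend on how the centers are computed.

The sum over all actions in (3) follows the detailed pseudocode of Su et al. (2025, Algorithm 2). Their main text can also be read as recording only the expert's action. Section 8.2 treats that variant.

### 4.2 Theoretical Results

We keep the two original assumptions.

**Assumption 1.** *We have $f^*(x,a)=\langle\theta^*,\phi(x,a)\rangle$ with $\|\theta^*\|\le1$, and $\|\phi(x_t,a)\|\le L$ for all $t$ and $a$.*

**Assumption 2.** *The radii $\beta_t^{sq}$ and $\beta_t^{lr}$ are at least $1$ and nondecreasing in $t$, and $\theta^*\in\mathcal E_t$ for all $t\in[T]$.*

Throughout, let

$$\beta=\max\{1,\beta_T^{sq},\beta_T^{lr}\},\qquad\ell=\log(1+TL^2/\beta).$$

We first bound the number of queries. The proof is in Section 7.

**Theorem 1 (Query complexity).** *Under Assumptions 1 and 2, for every $\Delta>0$, every run of Algorithm 1 satisfies*

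$$Q\le\Big(1+\frac{8\beta}{\Delta^2}\Big)d\,\ell.\tag{4}$$

*It also satisfies*

$$Q\le\frac{10\max\{\beta,\Delta^2\}\,d}{\Delta^2}\,\log\Big(1+\frac{90L^2}{\Delta^2}\Big).\tag{5}$$

For $\Delta^2\le\beta$, and in particular for $\Delta\le1$, inequality (5) is the originally stated bound $10\beta d/\Delta^2$ times a logarithm that does not involve $T$. The main theorem needs only (4).

**Theorem 2 (Regret).** *Under Assumptions 1 and 2, with either feedback type and any $\Delta>0$,*

$$\mathbb E\,\mathrm{Reg}(T)\le\Delta T+\frac{9\,c(\alpha)\beta d\,\ell}{\Delta^2}.\tag{6}$$

*In particular, if $\beta=O(d\log T)$ and $\Delta=\Theta\big(\sqrt[3]{d^2c(\alpha)/T}\big)$, then*

$$\mathbb E\,\mathrm{Reg}(T)=\tilde O\Big(\sqrt[3]{c(\alpha)d^2T^2}\Big),\tag{7}$$

*where the hidden factor is $O(1+\ell\log T)$. If also $c(\alpha)=O(d/\sqrt T)$, this is the LinUCB rate $\tilde O(d\sqrt T)$.*

*Proof.* The regret is at most $T$, so we may assume $\Delta\le1$. Then (4) gives $Q\le9\beta d\ell/\Delta^2$. In an autonomous round, $\theta^*\in\mathcal E_t$ and the choice of $a_t^{ucb}$ give

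$$f^*(x_t,a_t^*)-f^*(x_t,a_t^{ucb})\le\max_{\theta\in\mathcal E_t}\langle\theta-\theta^*,z_t\rangle\le w_t<\Delta.$$

The decision to query precedes the expert's draw, so a query round has conditional expected regret at most $c(\alpha)$. Hence $\mathbb E\,\mathrm{Reg}(T)\le\Delta T+c(\alpha)\,\mathbb EQ$, which proves (6). The other claims follow by substitution. (If $c(\alpha)=0$, the prescribed threshold is $0$, every round is a query, and the regret is $0$.) □

Two remarks follow from the same proof. First, choosing $\Delta=\sqrt[3]{c(\alpha)\beta d\ell/T}$ in (6) gives the bound $10\sqrt[3]{c(\alpha)\beta d\ell T^2}$. For $L=O(1)$, $\beta=O(d\log T)$ and $c(\alpha)=O(d/\sqrt T)$, this is $O(d\sqrt T\log^{2/3}T)$. The comparison with the usual LinUCB bound $O(d\sqrt T\log T)$ then holds with logarithms included.

Second, the proof of Theorem 1 never uses $\theta^*\in\mathcal E_t$, provided the learner does not query when $\mathcal E_t$ is empty. If the confidence sets are valid only with probability $1-\delta$, it therefore suffices to add $\delta T$ to (6).

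## 5 Necessity of Logarithmic Factors

No proof can give the two bounds in their literal logarithm-free form.

**Proposition 1.** *For every sufficiently large integer $m$, there is a Type-I instance satisfying Assumption 1 with*

$$d=L=\alpha=\lambda=1,\quad K=2,\quad c(\alpha)=\frac1{2+2\sqrt e},\quad T=8^m,\quad\Delta=T^{-1/3},$$

*with all radii equal to $\beta=\lceil144\log T\rceil$, and with centers given by regularized regression, such that:*

1. *With probability at least $1-2/T$, Assumption 2 holds and $Q\ge(\beta/\Delta^2)\log_2(1/\Delta)$.*
2. *The expected regret is $\Omega(T^{2/3}\log T)$.*

Part 1 contradicts the bound $Q\le10\beta d/\Delta^2$ once $m>10$, and it matches (5) up to a constant for $d=1$. Part 2 shows that $\tilde O$ cannot be replaced by $O$ in (7). We do not claim that the power of the logarithm in (7) is optimal. The proof is in Section 8.1.

## 6 Conclusion

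The regret guarantee for MixUCB follows from optimism and a one-dimensional Gaussian integral. The query bound uses only two properties of the confidence set: its members are bounded, and they nearly agree on the features that caused earlier queries. The same proof therefore applies to any width-based query rule whose linear confidence sets have these properties.

# Supplementary Materials

## 7 Main Proofs

### 7.1 The Query Bound

*Proof of Theorem 1, inequality (4).* Fix a run and define

$$q_t(v)=\beta\|v\|^2+\sum_{s<t}Z_s\langle v,z_s\rangle^2,\qquad J_t=\int_{\mathbb R^d}e^{-q_t(v)}\,dv.$$

Suppose round $t$ is a query. Then $\langle u,z_t\rangle\ge\Delta$ for some $u=\theta-\theta'$ with $\theta,\theta'\in\mathcal E_t$. Both parameters lie in the unit ball and satisfy (3). By the triangle inequality, $\|u\|^2\le4$ and $\sum_{s<t}Z_s\langle u,z_s\rangle^2\le4\beta$. Thus

$$q_t(u)\le8\beta,\qquad q_{t+1}(u)\ge q_t(u)+\Delta^2.\tag{8}$$

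On a line parallel to $u$, each $q\in\{q_t,q_{t+1}\}$ has the form $q(v+ru)=q(u)(r-r_0)^2+h$, where $h$ is its minimum on the line. This gives (1). Since $q_{t+1}\ge q_t$, the right side of (1) is no larger for $q_{t+1}$ than for $q_t$. Integrating over $v\perp u$ yields

$$\sqrt{q_{t+1}(u)}\,J_{t+1}\le\sqrt{q_t(u)}\,J_t.\tag{9}$$

By (8) and (9), each query divides $J_t$ by at least $\sqrt{1+\Delta^2/(8\beta)}$. Other rounds leave it unchanged, so

$$J_{T+1}\le\Big(1+\frac{\Delta^2}{8\beta}\Big)^{-Q/2}J_1.\tag{10}$$

On the other hand, $q_{T+1}\le(1+TL^2/\beta)\,q_1$, so rescaling $v$ gives $J_{T+1}\ge(1+TL^2/\beta)^{-d/2}J_1$. Hence $Q\log(1+\Delta^2/(8\beta))\le d\ell$. The inequality $\log(1+y)\ge y/(1+y)$ now gives (4). □

### 7.2 Removing the Horizon

*Proof of Theorem 1, inequality (5).* The proof of (10) remains valid if $\beta$ is increased, so replace $\beta$ by $\max\{\beta,\Delta^2\}$. We may assume $L>0$. Put $\mu=90\beta L^2/\Delta^2$, and let $G\in\mathbb R^d$ have independent centered Gaussian coordinates of variance $1/(2\beta+2\mu)$. With the run fixed, insert the factor $e^{-\mu\|v\|^2}\le1$ into $J_{T+1}$ and apply Jensen's inequality:

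$$\frac{J_{T+1}}{J_1}\ge\Big(1+\frac\mu\beta\Big)^{-d/2}\,\mathbb E_G\,e^{-\sum_tZ_t\langle G,z_t\rangle^2}\ge\Big(1+\frac\mu\beta\Big)^{-d/2}e^{-QL^2/(2\mu)}.$$

Since $\Delta^2\le\beta$, we have $\log(1+\Delta^2/(8\beta))\ge\Delta^2/(9\beta)$. Comparison with (10) gives

$$d\log\Big(1+\frac{90L^2}{\Delta^2}\Big)\ge Q\Big(\frac{\Delta^2}{9\beta}-\frac{\Delta^2}{90\beta}\Big)=\frac{Q\Delta^2}{10\beta}.\qquad\square$$

## 8 Details of the Examples

### 8.1 Logarithms Cannot Be Removed

*Proof of Proposition 1.* Let the contexts be $x\in[0,1]$, with $\phi(x,1)=x$, $\phi(x,2)=0$ and $\theta^*=1/2$. The expert's cost at $x$ is $(x/2)/(1+e^{x/2})$. This increases on $[0,1]$, which gives the stated $c(\alpha)$.

For $j=1,\dots,m$, stage $j$ presents $x=2^{j-m}$ for $\beta4^m$ rounds. Since $\beta=O(m)$, the stages fit into $T=8^m$ rounds for large $m$. The remaining rounds present $x=0$, which causes no query and changes neither confidence set.

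**Validity.** Draw in advance the expert's independent answers $y_s=\mathbb 1\{\tilde a_s=1\}$ for all staged rounds. Let $V_n=1+\sum_{s\le n}x_s^2$, and let $\hat\theta_n$ minimize over $[-1,1]$ the regularized logistic loss

$$F_n(\theta)=\frac{\theta^2}2+\sum_{s\le n}\big(\log(1+e^{\theta x_s})-y_s\theta x_s\big).$$

On this interval $F_n''\ge V_n/6$, so first-order optimality gives $|\hat\theta_n-\theta^*|\le6|F_n'(\theta^*)|/V_n$. Moreover,

$$F_n'(\theta^*)=\tfrac12+\sum_{s\le n}x_s(\mathbb Ey_s-y_s).$$

By Hoeffding's inequality, the sum exceeds $\sqrt{V_n\log T}$ in absolute value with probability at most $2/T^2$. So with probability at least $1-2/T$, every staged round $n$ satisfies $|F_n'(\theta^*)|\le2\sqrt{V_n\log T}$, and hence $V_n(\hat\theta_n-\theta^*)^2\le\beta$. We work on this event.

**Every staged round is a query.** Let $t$ be in stage $j$, and suppose all earlier rounds were queries. No reward has been observed, so $\mathcal E_t^{sq}=[-1,1]$. Also,

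$$V_{t-1}\le1+\beta\sum_{i\le j}4^i\le\beta4^{j+1}.$$

Inequality (3) therefore defines an interval of length $2\sqrt{\beta/V_{t-1}}\ge2^{-j}$ that contains $1/2$. As $2^{-j}\le1/2$, its intersection $\mathcal E_t$ with $[-1,1]$ still has length at least $2^{-j}$. Action 1 has a positive upper confidence bound and action 2 has bound $0$. Thus $a_t^{ucb}=1$ and $w_t\ge2^{j-m}2^{-j}=\Delta$.

By induction, Assumption 2 holds and $Q\ge m\beta4^m$, which is part 1.

**Regret.** The last stage has $\beta T^{2/3}$ rounds. Each is a query with probability at least $1-2/T$, and each such query has conditional expected regret $c(\alpha)$. Therefore $\mathbb E\,\mathrm{Reg}(T)\ge(1-2/T)\,c(\alpha)\beta T^{2/3}$, which is part 2. □

If Assumption 2 is required to hold surely, center (3) at $\theta^*$. The same induction then applies to every run.

### 8.2 Recording Only the Expert's Action

Suppose the inner sum in (3) is restricted to $a=\tilde a_s$. In Section 7, replace $Z_s$ by $Z_s\mathbb 1\{\tilde a_s=a_s^{ucb}\}$. The proofs then bound the number $N$ of queries in which the expert chooses the optimistic action. Every action has probability at least $1/(Ke^\alpha)$, so $\mathbb EQ\le Ke^\alpha\,\mathbb EN$. Thus (6) holds with its second term multiplied by $Ke^\alpha$, and (7) is unchanged for fixed $K$ and $\alpha$.

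Some extra factor is necessary for this variant. Take Type-I feedback, $d=L=\alpha=\lambda=1$, $\theta^*=1/2$, radii at least $4$, and centers in $[-1,1]$. Let one action have feature $1$ and let $4T$ other actions have feature $0$. In each query the expert chooses the first action with probability at most $1/(2T)$. So with probability at least $1/2$ it never does. On that event, for any $\Delta\le2$, both confidence sets remain $[-1,1]$, every round is a query, and the regret is $T/2$.
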